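# The Limits of Control-Adapted Unbiased Sampling with Nonnegative Weights in the Multilevel Monte Carlo Gradient Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the multilevel Monte Carlo (MLMC) gradient projection method, the gradient estimator can be redesigned at every iterate. We determine what this freedom is worth for the state equation $dy=u\,dt+\sigma y\,dW_t$, $y(0)=0$. The levels are independent, and each may use any unbiased rule with at most $M$ paths and nonnegative weights, such as randomized quasi-Monte Carlo or importance sampling. The estimator may depend on the control through any $B$ bits. For a strongly convex problem with state cost $\sin y$, the least worst-case root mean square error over the controls $|u|\le1$ is
$$M^{-1/2}\exp\Big(-(1+o(1))\frac{(\log B)^2}{2\sigma^2}\Big)\qquad\text{when }\log\log M\ll\log B\ll\sqrt{\log M}.$$
The exponent $1/2$ can be improved if and only if $\log B$ is at least of order $\sqrt{\log M}$. For a fixed state cost of class $C^{s+1}$ and $B\le M^{1/(65s)}$, the least error is $M^{-1/2}B^{-s}$ up to logarithms. The upper bounds count exactly solved paths, not arithmetic operations.

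**Keywords:** gradient projection; multilevel Monte Carlo; quasi-Monte Carlo; importance sampling; lower bound

## 1. Introduction

Gradient projection is a standard method for stochastic optimal control problems with deterministic controls [1–3]. Most of its cost goes into the expectation that appears in the gradient. Ye and Luo [1] estimate this expectation by the MLMC method [4]. For approximations of strong order $1/2$, their Theorem 5 gives accuracy $\epsilon$ at cost $O(\epsilon^{-2}|\log\epsilon|^3)$. Their algorithm chooses new levels and sample numbers at each iterate, and they propose importance sampling and multilevel quasi-Monte Carlo as the next steps.

Both proposals have succeeded elsewhere. Multilevel quasi-Monte Carlo was introduced for SDEs in [5], and importance sampling with optimized parameters was combined with MLMC in [6]. For an elliptic control problem with quadratic cost, the gradient can be sampled faster than at the Monte Carlo rate [7]. Recent quasi-Monte Carlo error bounds for SDEs can be found in [8,9].

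Lower bounds are known for algorithms that learn a path functional or the coefficients through evaluations [10,11], for one quadrature rule applied to a class of integrands [12,13], and for particular sampling rules in Bellman recursions [14]. In gradient projection, however, the problem and the current control are both known when the rule is chosen. A control that is bad for one rule may be good for another. We know of no earlier lower bound that allows for such a choice.

In this work, the designer knows the problem and prepares any $2^B$ estimators. The best of them is then used at each control. We require only independent levels, unbiased rules and nonnegative weights. For one linear state equation and two fixed costs, we determine the resulting worst-case error in the ranges given in the abstract (Theorems 3 and 4). In particular, tuning $(\log M)^{O(1)}$ bits cannot lower the cost exponent $2$ of [1] within this class, even for a scalar strongly convex problem with entire data.

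The lower bound discards nonnegative off-diagonal terms, as is classical for positive quadrature rules [12]. The new step is to show that these terms are nonnegative, up to a negligible error, for all but an exponentially small fraction of a family of controls. This rests on Lemma 1, a relative-error version of the principle that typical projections are Gaussian mixtures [15]. Its proof uses the iterated Gaussian Sobolev inequality, as in [16]. The upper bound combines sum-up rounding of the control [17] with a growing number of control variates [18].

Section 2 states the control problem, and Section 3 defines the estimators. Section 4 proves the general bounds. Section 5 applies them to two examples and to the iteration itself. Section 6 concludes.

## 2. Stochastic Optimal Control Problem

Let $W$ be a one-dimensional standard Brownian motion, and fix $\sigma>0$ and $\alpha=e^{\sigma^2}$. We consider
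$$J(u)=\int_0^1E[h(y_t)]\,dt+\frac\alpha2\int_0^1u^2\,dt,\qquad dy=u\,dt+\sigma y\,dW_t,\quad y(0)=0,\tag{1}$$
on $K=\{u\in L^2(0,1):|u|\le1\}$. The norm of $L^2(0,1)$ is $\|\cdot\|$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. We always assume $|h'|,|h''|\le1$.

With $Z_t=\exp(\sigma W_t-\sigma^2t/2)$, the state and the pathwise adjoint of [1, Equation (14)] are
$$y^u_r=\int_0^ru(x)\frac{Z_r}{Z_x}\,dx,\qquad p^u(t)=\int_t^1\frac{Z_r}{Z_t}h'(y_r^u)\,dr.\tag{2}$$
Differentiation gives $J'(u)=\alpha u+\bar p(u)$, where $\bar p(u)=E[p^u]$. Since $E|y_r^v|^2\le\alpha r\|v\|^2$, the map $\bar p$ has Lipschitz constant at most $\alpha/2$. Hence $J'$ is Lipschitz continuous and uniformly monotone, as required in [1].

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on $\sigma$ and on fixed parameters of a statement, but not on $M$, $B$, the grids or the rules. The same applies to the threshold in the phrase "for large $M$".

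## 3. Review of the Gradient Projection Method and Its Estimators

### 3.1. Gradient Projection and Time Discretization

The iteration is $u^{(i+1)}=\mathbf P_K\big(u^{(i)}-\rho_i(\alpha u^{(i)}+\hat p_i(u^{(i)}))\big)$, where $\hat p_i$ estimates $\bar p$.

Let $N$ be a power of two. Write $\lceil t\rceil$ and $\lfloor t\rfloor$ for $t$ rounded up and down to a multiple of $1/N$, and $\Delta W_n$ for the increments on this grid. The Euler versions of (2) are
$$Z^N_t=\prod_{n\le N\lceil t\rceil}(1+\sigma\Delta W_n),\quad y_r^{N,u}=\int_0^{\lceil r\rceil}u(x)\frac{Z_r^N}{Z_x^N}dx,\quad p^{N,u}(t)=\int_t^1\frac{Z_r^N}{Z_t^N}h'(y_r^{N,u})\,dr.\tag{3}$$
The value $N=\infty$ denotes the exact formulas (2). By independence of the increments, for every $q<\infty$,
$$E[Z_r^N/Z_t^N]=1,\qquad \sup_N\sup_{t\le r}\|Z_r^N/Z_t^N\|_q<\infty.\tag{4}$$

### 3.2. Control-Adapted Multilevel Estimators

A *rule of size $M$* consists of random continuous paths $W^1,\dots,W^M$ and random weights $w_1,\dots,w_M\ge0$ such that
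$$Q(F)=\sum_{i=1}^Mw_iF(W^i)\quad\text{satisfies}\quad E[Q(F)]=E[F(W)]\tag{5}$$
for every measurable $F\ge0$. The paths and weights may be arbitrarily dependent. This covers antithetic and stratified sampling, randomly shifted lattices, scrambled nets, importance sampling and their combinations, with any path construction. Paths given only on a grid are completed by Brownian bridges.

An *estimator of size $M$* consists of grids $N_0<\dots<N_L\le\infty$ and independent rules $Q_0,\dots,Q_L$, each of size at most $M$. Its value is
$$\hat p(u)=Q_0(p^{N_0,u})+\sum_{l=1}^LQ_l(p^{N_l,u}-p^{N_{l-1},u}).\tag{6}$$
For an integer $B\ge1$, a *library* $\mathcal L$ is a set of at most $2^B$ such estimators. It may depend on $h$, $\sigma$ and $M$. We study
$$e(M,B)=\inf_{\mathcal L}\ \sup_{u\in K}\ \min_{\hat p\in\mathcal L}\ \big(E\|\hat p(u)-\bar p(u)\|^2\big)^{1/2}.\tag{7}$$
The minimum is inside the supremum, so the estimator is chosen with full knowledge of $u$.

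For example, choosing $O(\log M)$ consecutive levels and their sample numbers from a pilot run takes $B=O((\log M)^2)$. An importance sampling drift with $k$ parameters, each stored to $O(\log M)$ bits, adds $O(k\log M)$ to $B$.

## 4. Error Bounds for Control-Adapted Estimators

The lower bound uses H1, and the upper bound uses H2.

**Hypothesis 1 (H1).** $h'(y)=\sum_na_n\cos(\lambda_ny)$, where $a_n\ge0$, $\lambda_n\ge1$ and $\sum_na_n\lambda_n\le1$.

**Hypothesis 2 (H2).** For some $s\in\{1,2,\dots\}\cup\{\infty\}$, we have $|h^{(j)}|\le1$ for all integers $1\le j\le s+1$.

In Sections 4.1 and 4.2, $M$ is large and $1\le B\le M$. Put $\ell=(\log M)^3$, and choose powers of two $m$ and $1/\tau$ with
$$B\ell^{26}\le m<2B\ell^{26},\qquad \ell^6\le1/\tau<2\ell^6.$$
Set $d=\tau/m$ and $H=\ell^2\tau^{-3/2}m$. Then
$$1/d\le M^2,\qquad B\le H\le B(\log M)^C.\tag{8}$$
The symbol $\xi$ denotes a standard Gaussian vector in $\mathbb R^m$, and $\mathrm i=\sqrt{-1}$.

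### 4.1. Positivity at Typical Frequencies

**Lemma 1.** Let $\mu$ be a measure of mass at most one, and let $R\ge1$. Let $\varphi$ and $D$ be measurable, with values in $\mathbb C$ and $\mathbb R^m$. Assume that
$$|\varphi|\le1,\qquad|D|\le R,\qquad\|\langle D,z\rangle\|_{L^q(\mu)}\le R\sqrt{q/m}\quad(|z|=1,\ q\ge1).$$
Then $\Psi(\xi)=\int\varphi\,(e^{\mathrm i\langle\xi,D\rangle+|D|^2/2}-1)\,d\mu$ satisfies
$$\mathbb P(|\Psi(\xi)|>1/2)\le8\exp(-c_0m/R^{16}),$$
where $c_0\in(0,1/2]$ is an absolute constant.

**Proof.** Put $k=c_0m/R^{16}$. We may assume $k\ge2$, since otherwise the bound exceeds one. Define the Hermite terms by
$$e^{t\langle\xi,D\rangle-t^2|D|^2/2}=\sum_{n\ge0}t^n\mathcal H_n(\xi,D).$$
They satisfy $\nabla_\xi\mathcal H_n=D\,\mathcal H_{n-1}$ and $E[\mathcal H_n(\xi,D)\mathcal H_n(\xi,D')]=\langle D,D'\rangle^n/n!$. With $\Psi_n=\int\varphi\,\mathcal H_n\,d\mu$, we have $\Psi=\sum_{n\ge1}\mathrm i^n\Psi_n$. It suffices to obtain $|\Psi_n|\le3^{-n}$ for all $n\ge1$.

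Outside an event of probability $e^{-m/2}$, we have $|\xi|\le2\sqrt m$. The moment assumption then gives $\int e^{4|\langle\xi,D\rangle|}d\mu\le e^{CR^2}$. Cauchy's estimate on $|t|=4$ yields $|\Psi_n|\le4^{-n}e^{CR^2}$. This settles all $n>C'R^2$, for an absolute constant $C'$.

Let $n\le C'R^2$. Write $|\nabla^j\Psi_n|_{\rm op}$ for the largest modulus of this multilinear form on real unit vectors. We use the Gaussian inequality
$$\|F-EF\|_k\le C\sqrt k\,\big\||\nabla F|\big\|_k,\qquad k\ge2,$$
which holds for locally Lipschitz $F$ of polynomial growth with an absolute constant [19]. Applying it successively to $F=|\nabla^j\Psi_n|_{\rm op}$, we get
$$\|\Psi_n\|_k\le\sum_{j=0}^n(C\sqrt k)^j\,E|\nabla^j\Psi_n|_{\rm op},\qquad\nabla^j\Psi_n=\int\varphi\,D^{\otimes j}\mathcal H_{n-j}\,d\mu.\tag{9}$$

We bound these expectations in two ways. Firstly, the mean square of the Hilbert–Schmidt norm of $\nabla^j\Psi_n$ is at most $\iint|\langle D,D'\rangle|^n\,d\mu\,d\mu$. Hence
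$$E|\nabla^j\Psi_n|_{\rm op}\le R^n(n/m)^{n/4}.\tag{10}$$
Secondly, Hölder's inequality gives $|\nabla^j\Psi_n|_{\rm op}\le(R\sqrt{2j/m})^j\|\mathcal H_{n-j}\|_{L^2(\mu)}$. Hence
$$E|\nabla^j\Psi_n|_{\rm op}\le R^n(2n/m)^{j/2}.\tag{11}$$

Use (10) for $j\le n/4$ and (11) for $j>n/4$. Since $1\le k\le m$, every term of (9) is at most $(CR\sqrt n)^n(k/m)^{n/8}$. Therefore
$$\|\Psi_n\|_k\le\big(CR^2(k/m)^{1/8}\big)^n\le(3e)^{-n}$$
if $c_0$ is small enough. Markov's inequality gives $\mathbb P(|\Psi_n|>3^{-n})\le e^{-nk}$. Summing over $n$ completes the proof. $\square$

We apply this to two vectors with arbitrary dependence. For fixed $0<c_1<C_1$, call $V$ *spread* under $\mu$ if
$$c_1\le|V|\le C_1\quad\mu\text{-a.e.},\qquad\|\langle V,z\rangle\|_{L^q(\mu)}\le C_1\sqrt{q/m}\quad(|z|=1,\ q\ge1).$$

**Lemma 2.** Let $\mu$ have mass at most one, and let $V,V'$ be spread under $\mu$. Let $\Lambda,\Lambda'$ be real and $\varphi$ complex measurable functions, with $\ell/2\le\Lambda\le3\ell$, $|\Lambda'|\le e^{3\ell}$ and $|\varphi|\le1$. Put $D=\Lambda V-\Lambda'V'$. Each of the following inequalities holds outside a set of $\xi$ of probability at most $e^{-B\ell}$:
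$$\int\cos\langle\xi,D\rangle\,d\mu\ge\frac12\int e^{-|D|^2/2}d\mu-e^{-\ell/2},\tag{12}$$
$$\Big|\int\varphi\,e^{\mathrm i\Lambda\langle\xi,V\rangle}d\mu\Big|\le e^{-\ell/2}.\tag{13}$$

**Proof.** Split the space into $\Omega_0=\{|\Lambda'|\le C_2\ell\}$ and
$$\Omega_j=\{2^{j-1}C_2\ell<|\Lambda'|\le2^jC_2\ell\},\qquad1\le j\le5\ell.$$
Put $D_j=2^{-j}D1_{\Omega_j}$. Then $|D_j|\le C\ell$. For a large constant $C_2$, we also have $|D_j|\ge\ell$ on $\Omega_j$ when $j\ge1$. Define
$$b_j=e^{-\ell}+\int_{\Omega_j}e^{-|D_j|^2/2}d\mu,\qquad \mu_j=b_j^{-1}1_{\Omega_j}e^{-|D_j|^2/2}\mu.$$
The measure $\mu_j$ has mass at most one, and $\mu_j\le e^\ell\mu$. Thus, for $|z|=1$,
$$\|\langle D_j,z\rangle\|_{L^q(\mu_j)}\le e\,\|\langle D_j,z\rangle\|_{L^{q\ell}(\mu)}\le C\ell^{3/2}\sqrt{q/m}.$$

Write $\xi=2^{-j}\xi'+(1-4^{-j})^{1/2}\xi''$ with independent standard Gaussian vectors. Condition on $\xi''$, and absorb its phase factor into $\varphi$ to obtain $\varphi_j$. Note that $\varphi_0=\varphi$. Lemma 1, with $R=C\ell^{3/2}$, gives
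$$\Big|\int_{\Omega_j}\varphi\,e^{\mathrm i\langle\xi,D\rangle}d\mu-\int_{\Omega_j}\varphi_je^{-|D_j|^2/2}d\mu\Big|\le\frac{b_j}2\tag{14}$$
with failure probability at most $8e^{-cB\ell^2}$. These probabilities sum to at most $e^{-B\ell}$.

For $j\ge1$ we have $b_j\le2e^{-\ell}$, so the first integral in (14) has modulus at most $3e^{-\ell}$. Also $e^{-|D|^2/2}\le e^{-\ell}$ outside $\Omega_0$. Taking $\varphi=1$ and summing proves (12). For (13), take $\Lambda'=0$. Only $\Omega_0$ then occurs, and $|D|\ge c_1\ell/2$ gives $b_0\le2e^{-\ell}$. $\square$

### 4.2. Lower Bound

Divide $[0,1]$ into cells of length $d$. For $1\le k\le m$, let $\psi_k$ equal $1$ on the first half of the $k$th cell, $-1$ on its second half, and zero elsewhere. The test controls are
$$u_\xi=\ell^{-1}\sum_{k=1}^m\xi_k\psi_k.$$
They are supported in $[0,\tau]$. Call a grid *fine* if $N\ge2/d$, and *coarse* otherwise. On a coarse grid, $y^{N,u_\xi}=0$. On a fine grid, for $r\ge\tau$,
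$$y_r^{N,u_\xi}=\frac{\ell Z_r^N}{H}\langle\xi,V\rangle,\qquad V_k=d^{-3/2}m^{-1/2}\int_0^1\frac{\psi_k(x)}{Z_x^N}\,dx.\tag{15}$$

**Lemma 3.** For every fine grid there is a set $G$ of paths, with $\mathbb P(G^c)\le e^{-c\ell}$, such that $V$ is spread under $1_G\mathbb P$ with constants depending only on $\sigma$. On $G$, we have $Z^N>0$, $Z_1\le e^\ell$ and $|\log(Z_1^N/Z_1)|\le C/\ell$, and the oscillation of $\log Z^N$ on $[1-\tau,1]$ is at most $\ell^{-2}$.

**Proof.** Let $\Theta_k(x)=\int_0^x\psi_k$, and put
$$\gamma_k=-\sigma d^{-3/2}\int\psi_k(x)W_{\lceil x\rceil}\,dx=\sigma d^{-3/2}\int\Theta_k(\lfloor x\rfloor)\,dW_x.$$
The $\gamma_k$ are independent, identically distributed and centered Gaussian. Each depends only on the increments in its own cell. Since $0\le\Theta_k\le d/2$ and $\int\Theta_k(\lfloor x\rfloor)dx=d^2/4$, their variance lies in $[\sigma^2/16,\sigma^2/4]$.

Define $G$ by the following conditions:

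- The oscillation of $W$ is at most $\sqrt{\ell d}$ on each cell, and at most $\sqrt{\ell\tau}$ on each of $[0,\tau]$ and $[1-\tau,1]$.
- We have $|\sigma W_1|\le\ell$, and $\sum_k\gamma_k^2$ is within a factor two of its mean.
- If $N<\infty$, the sum of $(\Delta W_n)^2$ is at most $\ell d$ on each cell, and its total differs from $1$ by at most $1/\ell$.

Gaussian and chi-square tail bounds, together with (8), give $\mathbb P(G^c)\le e^{-c\ell}$.

On $G$, every $x=\sigma\Delta W_n$ satisfies $|x|\le\sigma\sqrt{\ell d}\le1/2$. The inequalities $|\log(1+x)-x|\le x^2$ and $|\log(1+x)-x+x^2/2|\le|x|^3$ give the assertions about $Z^N$. They also give $|\log Z^N|\le\ell^{-2}$ on $[0,\tau]$. On the cell with left endpoint $x_k$, we obtain
$$Z^N_{x_k}/Z^N_x=1-\sigma(W_{\lceil x\rceil}-W_{x_k})+O(\ell d).$$
For $N=\infty$, the same statements follow directly from the formula for $Z$.

Put $\tilde V_k=m^{-1/2}\gamma_k\min\{2,|Z^N_{x_k}|^{-1}\}$. Because $\int\psi_k=0$, on $G$ we have
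$$|V-\tilde V|\le C\ell\sqrt d\le m^{-1/2},\qquad c\le|\tilde V|\le C.$$
The coefficient of $\gamma_k$ is bounded and determined by earlier cells. Successive conditioning gives $Ee^{t\langle\tilde V,z\rangle}\le e^{Ct^2/m}$ for $|z|=1$ and real $t$. This implies the required moment bounds. $\square$

**Theorem 1.** Let H1 hold, let $M$ be large and let $1\le B\le M$. For any index $n$, put $\pi_n=\mathbb P(H\le\lambda_nZ_1\le2H)$. Then
$$e(M,B)^2\ge\frac{a_n^2\pi_n^2}{M(\log M)^C}-e^{-c(\log M)^3}.\tag{16}$$

**Proof.** We may assume $\lambda_n\le e^\ell$, since otherwise $a_n\le e^{-\ell}$ and (16) is trivial. For $f\in L^2(0,1)$, put $\mathcal Af=\tau^{-2}\int_{1-\tau}^1f\,dt$. Then
$$\|f\|^2\ge\tau^3|\mathcal Af|^2.\tag{17}$$
We fix one estimator and show that it is bad at $u_\xi$ with very high probability. In Steps 1–3, suppose that it has a fine grid. Let $N$ be its first fine grid, and let $Q$ be the rule on that level.

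*Step 1: a positive representation.* The contribution of this level to $\mathcal A\hat p(u_\xi)$ is
$$Y=Q(X-X^-),\qquad X=\mathcal Ap^{N,u_\xi}.$$
Here $X^-$ is zero or comes from a coarse grid, so it does not depend on $\xi$. By (4), $X$ and $X^-$ have bounded second moments. Independence of the levels and (17) give
$$E\|\hat p(u_\xi)-\bar p(u_\xi)\|^2\ge\tau^3\operatorname{Var}Y.\tag{18}$$

For $W\in G$, define a positive measure $\kappa_W$ on $\mathbb R$ by
$$\int F\,d\kappa_W=\sum_{j:\lambda_j\le e^\ell}\ \sum_\pm\frac{a_j}{2\tau^2}\iint_{1-\tau\le t\le r\le1}\frac{Z_r^N}{Z_t^N}\,F\Big(\pm\frac{\ell\lambda_jZ_r^N}{H}\Big)dt\,dr.$$
For $W\notin G$, put $\kappa_W=0$. By Lemma 3, $\kappa_W$ has mass at most one and is supported in $[-e^{3\ell},e^{3\ell}]$. By (4), (15) and H1, the real variable
$$\tilde X=\int e^{\mathrm i\Lambda\langle\xi,V\rangle}\kappa_W(d\Lambda)\quad\text{satisfies}\quad E|X-\tilde X|\le e^{-c\ell}.\tag{19}$$

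Let $\mathcal E=G\cap\{H\le\lambda_nZ_1\le2H\}$, so that $\mathbb P(\mathcal E)\ge\pi_n-e^{-c\ell}$. For $W\in\mathcal E$, let $\kappa_W^0$ be the summand of $\kappa_W$ with $j=n$ and sign $+$. Otherwise put $\kappa_W^0=0$. On $\mathcal E$, this measure has mass at least $a_n/5$. Its support lies in $[\ell/2,3\ell]$ and has diameter at most one.

*Step 2: pairs of paths.* Define
$$S=\sum_iw_i,\quad\phi=\frac1{1+S},\quad T=\sum_iw_i\int e^{\mathrm i\Lambda\langle\xi,V(W^i)\rangle}\kappa^0_{W^i}(d\Lambda),\quad U=Q(\tilde X)-T.$$
Note that $ES=1$ and $\phi|T|\le\phi S\le1$. The number $A=E[\phi|T|^2]$ is the left side of (12) for $V=V(W^i)$, $V'=V(W^j)$ and the measure
$$\int F\,d\mu=E\Big[\phi\sum_{i,j}w_iw_j\iint F\,\kappa^0_{W^i}(d\Lambda)\,\kappa^0_{W^j}(d\Lambda')\Big].$$
This measure does not depend on $\xi$. By (5) and $\phi S\le1$, the distribution of each of its two paths is dominated by $1_G\mathbb P$. Thus Lemma 2 applies.

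On the right side of (12), keep only the terms $i=j$, for which $|D|\le C$. The Cauchy–Schwarz inequality gives
$$E\Big[\phi\sum_iw_i^21_{\mathcal E}(W^i)\Big]\ge\frac{E[\phi\,Q(1_{\mathcal E})^2]}{M}\ge\frac{\mathbb P(\mathcal E)^2}{M\,E[1+S]}.$$
Consequently,
$$A\ge c\,a_n^2\,\mathbb P(\mathcal E)^2/M-e^{-\ell/2}.\tag{20}$$
Apply (12) again, with $\kappa^0_{W^j}$ replaced by the positive measure $\kappa_{W^j}-\kappa^0_{W^j}$. This yields
$$\operatorname{Re}E[\phi T\bar U]\ge-e^{-\ell/2}.\tag{21}$$

*Step 3: the variance.* Let $\hat X^-=X^-1_{\{|X^-|\le e^{\ell/8}\}}$, so that $E|X^--\hat X^-|\le Ce^{-\ell/8}$. Apply (13) to the measure
$$F\mapsto E\sum_iw_i\int F\,d\kappa^0_{W^i},$$
first with $\varphi=\phi$ and then with $\varphi=e^{-\ell/8}\phi\,Q(\hat X^-)$. Since $\phi|T|\le1$, we obtain
$$|E[\phi T]|\le e^{-\ell/2},\qquad|E[\phi T\,Q(X^-)]|\le e^{-c\ell}.\tag{22}$$
The variable $Q(\tilde X)$ is real, so $TQ(\tilde X)=|T|^2+T\bar U$. Combining (19), (21), (22) and $|EY|\le C$, we get
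$$\operatorname{Re}E[\phi T(Y-EY)]\ge A-e^{-c\ell}.\tag{23}$$
The left side is at most $(A+\operatorname{Var}Y)/2$. Hence $\operatorname{Var}Y\ge A-2e^{-c\ell}$. By (18) and (20), the mean square error at $u_\xi$ is at least the right side of (16). We have used Lemma 2 four times.

*Step 4: estimators with only coarse grids.* In this case $E\hat p(u_\xi)(t)=(1-t)h'(0)$, by (4). H1 gives $h'(0)-h'(y)\ge a_n(1-\cos\lambda_ny)\ge0$. Use the objects of Step 1 for $N=\infty$. Then (13) yields
$$\mathcal A\big(E\hat p(u_\xi)-\bar p(u_\xi)\big)\ge E\int\big(1-\cos(\Lambda\langle\xi,V\rangle)\big)\kappa^0_W(d\Lambda)\ge\frac{a_n}5\mathbb P(\mathcal E)-e^{-\ell/2}.\tag{24}$$
By (17), the bias alone gives the required bound.

*Step 5: the whole library.* The exceptional sets of $2^B$ estimators have total probability at most $4\cdot2^Be^{-B\ell}$. Moreover, $\mathbb P(u_\xi\notin K)\le2me^{-\ell^2/2}$. The sum is less than one, so some $u_\xi\in K$ is bad for every estimator in the library. $\square$

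### 4.3. Upper Bound

We first realize control variates by a rule of the form (5).

**Lemma 4.** Let $G$ be a measurable set of paths. Let $\mathcal S$ be a space of square-integrable path functionals with $\dim\mathcal S\le M^{1/8}$. There is a rule $Q$ of size $3M$ such that, for $q\ge4$ and $F\in L^q$,
$$\operatorname{Var}Q(F)\le\frac CM\Big[\operatorname{dist}_{L^2}(1_GF,\mathcal S)^2+\|F\|_q^2\big(\mathbb P(G^c)^{2-2/q}+M^{-1/16}\big)\Big].\tag{25}$$

**Proof.** Let $\Phi$ be the vector formed by an orthonormal basis of $\mathcal S$, and put $G'=G\cap\{|\Phi|\le M^{1/8}\}$. Markov's inequality gives $\mathbb P(G\setminus G')\le M^{-1/8}$.

On the complement of $G'$, use $M$ independent conditional samples, each with weight $\mathbb P(G'^c)/M$. Their variance is at most $\|F\|_q^2\,\mathbb P(G'^c)^{2-2/q}/M$.

It remains to integrate $F_0=1_{G'}F$. Put $\Phi_0=1_{G'}\Phi$, and let $E_1,E_2$ be averages over two further independent batches of $M$ Brownian paths. For $a=1,2$, define $\Delta_a=E\Phi_0-E_a\Phi_0$. Let $\tilde\Delta_a$ be $\Delta_a1_{\{|\Delta_a|\le M^{-1/8}/2\}}$ minus its mean. Since $E|\Delta_a|^4\le CM^{-3/2}$, we have
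$$|\tilde\Delta_a|\le M^{-1/8},\qquad E|\tilde\Delta_a|^2\le M^{-7/8},\qquad E|\tilde\Delta_a-\Delta_a|^2\le CM^{-5/4}.$$
The estimate
$$\tfrac12E_1[F_0(1+\Phi_0\cdot\tilde\Delta_2)]+\tfrac12E_2[F_0(1+\Phi_0\cdot\tilde\Delta_1)]$$
is therefore unbiased and has nonnegative weights. With $z=E[F_0\Phi]$, its error is the average, over $(a,b)=(1,2),(2,1)$, of
$$(E_a-E)(F_0-z\cdot\Phi_0)+z\cdot(\tilde\Delta_a-\Delta_a)+(E_b[F_0\Phi]-z)\cdot\tilde\Delta_a.$$
The last two terms have mean squares at most $C\|F\|_2^2M^{-5/4}$. For the first term, use
$$\|F_0-z\cdot\Phi_0\|_2\le\operatorname{dist}(F_0,\mathcal S)\le\operatorname{dist}(1_GF,\mathcal S)+\|F\|_4M^{-1/32}.$$
These bounds give (25). $\square$

**Theorem 2.** Let H2 hold, and let $M$ be large.

(a) If $s<\infty$ and $B\le M^{1/(65s)}$, then $e(M,B)\le CM^{-1/2}B^{-s}$.

(b) If $s=\infty$, then for every $\eta\in(0,1)$ there are $c>0$ and $B_0$ such that
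$$e(M,B)\le M^{-1/2}\exp\Big(-(1-\eta)\frac{(\log B)^2}{2\sigma^2}\Big)\qquad\text{for }B_0\le B\le e^{c\sqrt{\log M}}.$$

Both bounds are attained with one level and $N=\infty$.

**Proof.** For $B<4$, plain Monte Carlo gives (a). So let $B\ge4$.

*Step 1: encoding the control.* Let $U_n$ be the space of step functions on $n$ equal cells, and put $\|v\|_*=\sup_t|\int_0^tv|$. Every $u\in K$ is within $\|\cdot\|_*$-distance $2/n$ of a $\pm1$-valued element of $U_n$. Indeed, the signs can be chosen successively so that the integrated error at each grid point is at most $1/n$ in modulus.

Let $u_j$ be this approximation for $n=B^{j+1}$. Then
$$v_j=u_j-u_{j-1}\in U_{B^{j+1}},\qquad\|v_j\|_*\le4B^{-j}\quad(j\ge1).$$
There are at most $2^B$ choices of $u_0$. We construct one rule for each.

*Step 2: the effect of the remainder.* Fix $r$. The process $\tilde Z_x=Z_r/Z_{r-x}$ satisfies $d\tilde Z=\sigma\tilde Z\,d\tilde W$, where $\tilde W_x=W_r-W_{r-x}$. Integration by parts gives
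$$y_r^v=\int_0^rv+\sigma\int_0^r\Big(\int_0^{r-x}v\Big)\tilde Z_x\,d\tilde W_x.\tag{26}$$
Thus $\|y^v_r\|_q\le C_q\|v\|_*$, and $y_r^{u-u_0}=\sum_{j\ge1}y_r^{v_j}$ in every $L^q$ with $q<\infty$. We choose a set $G$, an integer $k$, and numbers $\beta\ge1$, $\theta\le1/4$ such that
$$\|1_Gy_r^{v_j}\|_{4k}\le\beta\theta^j\qquad(j\ge1).\tag{27}$$

In case (a), take all paths for $G$, and take $k=s$, $\theta=1/B$ and $\beta=C$.

In case (b), fix a small $\varepsilon>0$ and take
$$G=\Big\{\sup_{t\le r}Z_r/Z_t\le B^{1-\varepsilon}\Big\}.$$
Let $k$ be the least integer above $\log B/(\varepsilon\sigma^2)$. On $G$, we may replace $\tilde Z$ by $\min\{\tilde Z,B^{1-\varepsilon}\}$ in (26). The integrand is then bounded, so
$$\|1_Gy_r^{v_j}\|_{4k}\le C\sqrt k\,B^{1-\varepsilon-j}\le C\sqrt k\,B^{-\varepsilon j}.$$
Hence (27) holds for large $B$, with $\theta=B^{-\varepsilon}$ and $\beta=C\sqrt k$. The process $W_r-\min_{t\le r}W_t$ has the law of $|W|$, which gives
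$$\mathbb P(G^c)\le2\exp\big(-(1-\varepsilon)^2(\log B)^2/(2\sigma^2)\big).\tag{28}$$

*Step 3: the control variates.* Let $\mathcal S$ be spanned by the functionals
$$1_G\frac{Z_r}{Z_t}\,h^{(n+1)}(y_r^{u_0})\,y_r^{z_1}\cdots y_r^{z_n}.$$
Here $t\le r$ are multiples of $B^{-2k}$, $n\ge0$, and $z_i\in U_{B^{j_i+1}}$ with $j_i\ge1$ and $\sum_ij_i<k$. This space depends on $u$ only through $u_0$. Since $j_i+1\le2j_i$,
$$\dim\mathcal S\le(B^{2k}+1)^2\,2^{k-1}B^{2k}\le B^{8k}.$$

The integrand of $p^u$ in (2) is $1/2$-Hölder continuous in $(t,r)$ with values in $L^2$, uniformly in $u\in K$. A Riemann sum on the above grid therefore approximates $p^u(t)$ with $L^2$ error $CB^{-k}$.

Expand $h'(y_r^u)$ about $y_r^{u_0}$ to degree $k-1$. By (27), the remainder on $G$ has $L^4$ norm at most $(2\beta\theta)^k$. Now insert $y_r^{u-u_0}=\sum_jy_r^{v_j}$, and drop the products whose indices have sum $\nu\ge k$. For each $\nu$ there are at most $2^\nu$ such products, each with $L^4$ norm at most $\beta^k\theta^\nu$ on $G$. Their total is at most $2(2\beta\theta)^k$. Using (4), we obtain, for every $t$,
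$$\operatorname{dist}(1_Gp^u(t),\mathcal S)\le C\big((2\beta\theta)^k+B^{-k}\big).\tag{29}$$

*Step 4: the error.* Apply Lemma 4 with the integer part of $M/3$ in place of $M$, and integrate (25) over $t$. In case (a), the dimension condition holds and $M^{-1/16}\le B^{-2s}$. Thus (29) gives the claim.

In case (b), $2\beta\theta\le B^{-\varepsilon/2}$ for large $B$, so the square of (29) is at most $C\exp(-(\log B)^2/\sigma^2)$. If $\log B\le c\sqrt{\log M}$ with $c$ small, the same bound holds for $M^{-1/16}$, and the dimension condition is satisfied. Insert (28), choosing $\varepsilon$ and $q$ with $(1-\varepsilon)^2(1-1/q)>1-\eta$. A large $B_0$ absorbs the constants. $\square$

## 5. Examples

### 5.1. Example 1: An Entire Cost

**Theorem 3.** Let $h(y)=\sin y$. For large $M$ and $1\le B\le M$,
$$e(M,B)\ge M^{-1/2}\exp\Big(-\frac{(\log B+C\log\log M)^2}{2\sigma^2}\Big).\tag{30}$$
Moreover, for a sequence $B=B(M)$ the following statements hold.

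(a) If $\log B/\log\log M\to\infty$ and $\log B/\sqrt{\log M}\to0$, then
$$e(M,B)=M^{-1/2}\exp\Big(-(1+o(1))\frac{(\log B)^2}{2\sigma^2}\Big).$$

(b) There is $\delta>0$ with $e(M,B)=O(M^{-1/2-\delta})$ if and only if $\liminf\log B/\sqrt{\log M}>0$.

**Proof.** H1 holds with $a_1=\lambda_1=1$, and H2 holds with $s=\infty$. Since $\log Z_1$ is Gaussian with variance $\sigma^2$,
$$\pi_1\ge c\exp\big(-(\log H+C)^2/(2\sigma^2)\big).$$
By (8), the last term of (16) is negligible, and (30) follows. Combining (30) with Theorem 2(b) proves (a). Since $e(M,B)$ is nonincreasing in $B$, it also proves (b). $\square$

If $\log B=o(\sqrt{\log M})$, accuracy $\epsilon$ on $K$ thus requires estimators of size $M\ge\epsilon^{-2+o(1)}$. This matches the cost exponent in [1].

The bound also passes to the computed control. As in [1, Example 2], replace the drift by $u-b(t)$, where $b$ is a given demand. Minimize over $L^2(0,1)$, and let $u^*$ be the optimum. The iteration becomes
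$$u^{(i+1)}=u^{(i)}-\rho_i\big(\alpha u^{(i)}+\hat p_i(u^{(i)}-b)\big),\tag{31}$$
with deterministic steps $\rho_i\in(0,1]$. The estimator $\hat p_i\in\mathcal L$ may be selected using $b$ and the entire past. It is then run with fresh randomness.

**Corollary 1.** Let $h(y)=\sin y$ and $0<\delta<1$. Let $M$ be large and $B\le\exp(\sigma\sqrt{\delta\log M})$. For every library there is a demand with $|b|\le2$ such that every iteration (31) satisfies, for all $i$,
$$E\|u^{(i)}-u^*\|^2+E\|u^{(i+1)}-u^*\|^2\ge c\rho_i^2M^{-1-2\delta}.$$

**Proof.** Let $v=u_\xi$ be the control found in Theorem 1, and put $\epsilon=M^{-1/2-\delta}$. We first show that every estimator in the library has mean square error at least $\epsilon^2$ at every $v'$ with $\|v'-v\|\le\epsilon$.

For an estimator with only coarse grids, the bias (24) is at least $M^{-\delta/2-o(1)}$. Passing to $v'$ changes it by at most $C\epsilon$, so the claim follows from (17).

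For any other estimator, (20) gives $A\ge M^{-1-\delta-o(1)}$. By (3) and (4), passing to $v'$ changes $Y$ by at most $\epsilon Q(\Gamma)$, where $\Gamma\ge0$ has bounded moments of every order. Split $\Gamma$ at $M^{\delta/4}$ and use $E[\phi S^2]\le1$. This gives
$$\epsilon E[\phi|T|Q(\Gamma)]\le\epsilon\big(M^{\delta/4}\sqrt A+M^{-1}\big)=o(A).$$
By (22), the change in $EY$ is negligible in (23). Hence (23) holds at $v'$ with right side $(1-o(1))A$, and the mean square error is at least $\tau^3A/2\ge\epsilon^2$.

Now put $u^*=-\bar p(v)/\alpha$ and $b=u^*-v$. Then $|b|\le2$, and the gradient $\alpha u+\bar p(u-b)$ vanishes at $u^*$. Since this gradient is Lipschitz continuous, (31) implies
$$\rho_i\|(\hat p_i-\bar p)(u^{(i)}-b)\|\le\|u^{(i+1)}-u^*\|+C\|u^{(i)}-u^*\|.$$
On the event $\|u^{(i)}-u^*\|\le\epsilon$, the left side has conditional mean square at least $\rho_i^2\epsilon^2$. On its complement, $\|u^{(i)}-u^*\|^2>\epsilon^2$. Taking expectations completes the proof. $\square$

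### 5.2. Example 2: A Cost of Finite Smoothness

**Theorem 4.** Let $s\ge1$ be an integer, and let
$$h'(y)=\sum_{n\ge1}\frac{2^{-ns}}{2n^2}\cos(2^ny).$$
Then $h\in C^{s+1}$. For large $M$ and $1\le B\le M^{1/(65s)}$,
$$M^{-1/2}B^{-s}(\log M)^{-C}\le e(M,B)\le CM^{-1/2}B^{-s}.$$
The lower bound holds for all $1\le B\le M$.

**Proof.** Since $\sum_n1/(2n^2)<1$, both H1 and H2 hold. The upper bound is Theorem 2(a). For the lower bound, choose $n$ with $H\le2^n<2H$. Then $\pi_n\ge c$, and (8) gives $a_n\ge B^{-s}(\log M)^{-C}$. Theorem 1 completes the proof. $\square$

For this cost and small $\delta>0$, a gain of $M^{-\delta}$ over Monte Carlo therefore takes $M^{\delta/s+o(1)}$ bits of information about the control.

## 6. Conclusions

For problem (1), we have measured how much an MLMC gradient estimator gains from being adapted to the current control. With independent levels, unbiased rules and nonnegative weights, the Monte Carlo exponent survives any tuning of polylogarithmically many bits. This includes the importance sampling and randomized quasi-Monte Carlo methods proposed in [1]. A gain of $M^{-\delta}$, for small fixed $\delta>0$, takes $\exp(\Theta(\sqrt{\log M}))$ bits for the entire cost and a power of $M$ for the cost of finite smoothness.

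The lower bounds are worst-case statements, and the bad control depends on $M$ and on the library. They do not cover signed weights or deterministic cubature. The upper bounds do not count the work of constructing the rules or solving along the paths. We do not know whether Theorem 1 remains true for unbiased rules with signed weights.

## References

1. Ye, C.; Luo, X. A multilevel Monte Carlo approach for a stochastic optimal control problem based on the gradient projection method. *AppliedMath* **2023**, *3*, 98–116.
2. Du, N.; Shi, J.; Liu, W. An effective gradient projection method for stochastic optimal control. *Int. J. Numer. Anal. Model.* **2013**, *10*, 757–774.
3. Gong, B.; Liu, W.; Tang, T.; Zhao, W.; Zhou, T. An efficient gradient projection method for stochastic optimal control problems. *SIAM J. Numer. Anal.* **2017**, *55*, 2982–3005.
4. Giles, M.B. Multilevel Monte Carlo path simulation. *Oper. Res.* **2008**, *56*, 607–617.
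5. Giles, M.B.; Waterhouse, B.J. Multilevel quasi-Monte Carlo path simulation. In *Advanced Financial Modelling*; de Gruyter, 2009; pp. 165–181.
6. Kebaier, A.; Lelong, J. Coupling importance sampling and multilevel Monte Carlo using sample average approximation. *Methodol. Comput. Appl. Probab.* **2018**, *20*, 611–641.
7. Guth, P.A.; Van Barel, A. Multilevel quasi-Monte Carlo for optimization under uncertainty. arXiv:2109.14367.
8. Ouyang, D.; Pan, Z.; He, Z. Quasi-Monte Carlo for SDE simulation: Error analysis and dimensionality reduction. arXiv:2606.24207.
9. Ouyang, D.; Dick, J.; Ye, Z. Randomly shifted lattice rules for SDEs with constant diffusion: Error bounds uniform in time discretization and dimension. arXiv:2611.07424.
10. Creutzig, J.; Dereich, S.; Müller-Gronbach, T.; Ritter, K. Infinite-dimensional quadrature and approximation of distributions. *Found. Comput. Math.* **2009**, *9*, 391–429.
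11. Müller-Gronbach, T.; Yaroslavtseva, L. On hard quadrature problems for marginal distributions of SDEs with bounded smooth coefficients. arXiv:1603.08686.
12. Sloan, I.H.; Woźniakowski, H. When are quasi-Monte Carlo algorithms efficient for high dimensional integrals? *J. Complex.* **1998**, *14*, 1–33.
13. Hinrichs, A.; Krieg, D.; Novak, E.; Vybíral, J. Lower bounds for the error of quadrature formulas for Hilbert spaces. arXiv:2004.00274.
14. Javeed, A.; Milz, J. Sampling error in time-discretized stochastic optimal control. arXiv:2611.31632.
15. Diaconis, P.; Freedman, D. Asymptotics of graphical projection pursuit. *Ann. Stat.* **1984**, *12*, 793–815.
16. Adamczak, R.; Wolff, P. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Relat. Fields* **2015**, *162*, 531–586.
17. Sager, S.; Bock, H.G.; Diehl, M. The integer approximation error in mixed-integer optimal control. *Math. Program.* **2012**, *133*, 1–23.
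18. Portier, F.; Segers, J. Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.* **2019**, *56*, 1168–1186.
19. Pisier, G. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*; Lecture Notes in Mathematics 1206; Springer, 1986; pp. 167–241.
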